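\documentclass[a4paper,11pt]{article}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\usepackage{enumitem}
\usepackage{cite}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\setlist[enumerate]{label=\textup{(\roman*)}}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bu}{\mathbf{u}}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\dom}{dom}

\begin{document}

\title{\bfseries A short convergence proof for a primal-dual\\ proximal splitting method with linesearch}
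\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we give a short proof of the theorem of Atenas, Dao and Tam that a primal-dual proximal-gradient method with an abstract linesearch converges to a saddle point, with vanishing primal-dual gap. We estimate one of the two proximal steps as if it were an explicit subgradient step, after which sufficient decrease follows by expanding a square. A single further inequality identifies the limit and controls the gap. The proof needs neither of the two devices previously used to obtain convergence of the whole sequence, namely a damped stepsize growth rule or continuity of a nonsmooth term on its domain. We also give a direct analysis of backtracking for locally Lipschitz gradients and apply it to distributed optimisation.
\end{abstract}

\paragraph{Keywords:} Backtracking linesearch, distributed optimisation, min-max problems, primal-dual algorithm, subgradient inequality.

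\paragraph{Mathematics Subject Classification (MSC 2020):} 90C25, 90C47, 65K05, 68W15.

\section{Introduction}

In this work, we revisit the convergence of a linesearch method for the min-max problem
\begin{equation}\label{minmax}
  \min_{u\in\mathcal U}\max_{v\in\mathcal V}\ \Psi(u,v):=\langle Ku,v\rangle+G(u)-F(v)-H(v).
\end{equation}
Throughout, $\mathcal U$ and $\mathcal V$ are finite-dimensional Hilbert spaces, $K:\mathcal U\to\mathcal V$ is linear, $G$ and $F$ are proper lower semicontinuous (lsc) convex functions, and $H:\mathcal V\to\R$ is convex and differentiable. One source of such problems is distributed optimisation, where $n$ agents in a network solve
\begin{equation}\label{agents}
  \min_{x\in\R^m}\ \sum_{i=1}^n\big(f_i(x)+h_i(x)\big)
\end{equation}
and only agent $i$ knows the nonsmooth function $f_i$ and the smooth function $h_i$.

Given $\beta>0$, starting points $u^0\in\mathcal U$ and $v^1\in\mathcal V$, and positive stepsizes $(\tau_k)_{k\geq0}$, the method sets $\theta_0=1$ and computes, for $k\geq1$,
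\begin{equation}\label{method}
\left\{\begin{aligned}
  u^k&=\prox_{\tau_{k-1}G}\big(u^{k-1}-\tau_{k-1}K^*v^k\big),\\
  \overline u^k&=u^k+\theta_k(u^k-u^{k-1}),\quad\text{where }\theta_k=\tau_k/\tau_{k-1},\\
  v^{k+1}&=\prox_{\beta\tau_kF}\big(v^k+\beta\tau_k[K\overline u^k-\nabla H(v^k)]\big).
\end{aligned}\right.
\end{equation}
For constant stepsizes, this is the Condat--V\~u method \cite{condat,vu}, which extends \cite{chambolle-pock}. Malitsky and Pock \cite{malitsky-pock} introduced the variable stepsize form, with $\tau_k$ found by a linesearch. Atenas, Dao and Tam \cite{ADT} treated locally Lipschitz gradients and derived linesearch versions of PG-EXTRA \cite{shi} for problem \eqref{agents}. Their main theorem \cite[Theorem~3.4]{ADT} states that, under abstract conditions on the linesearch, $(u^k,v^k)$ converges to a saddle point and the primal-dual gap tends to zero. More recent linesearch methods extrapolate with the reciprocal ratio $\tau_{k-1}/\tau_k$ \cite{ABGR,ADTT} or use a different splitting \cite{CKS}, so their analyses do not cover \eqref{method}.

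The only earlier argument for this theorem that we know of is that of \cite{malitsky-pock}, as adapted in \cite{ADT}. To obtain a Lyapunov function, it combines three variational inequalities for $G$ with weights $1$, $\theta_k$ and $\theta_k^2$, regroups the coupling terms, applies the law of cosines three times, and absorbs a cross term involving $\overline u^k-u^{k+1}$. This function contains a value of $G$, which is merely lsc, and that obstructs the passage from a subsequence to the whole sequence. For this reason, $G$ is assumed continuous on its domain in \cite{malitsky-pock}, while in \cite{ADT} the growth of the stepsizes is damped by a parameter $\gamma<1$; see \cite[Remark~3.5(iii)]{ADT}.

Our contribution is a simpler treatment of both stages. The starting point is that each $u$-update supplies a subgradient at the point where the next one begins. The next update therefore obeys the textbook estimate for an \emph{explicit} subgradient step. Both updates are then measured at the same pair $(u^k,v^{k+1})$, the value of $\Psi$ there cancels, and one square remains to be expanded. For the second stage, the same subgradient shows directly that the gap tends to zero. This disposes of the value of $G$ with neither continuity nor damping.

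The Lyapunov function is, up to a weight, that of \cite{malitsky-pock}. That a proximal step obeys the subgradient estimate is known from stochastic proximal point methods \cite{asi-duchi,patrascu-necoara} and from the adaptive proximal-gradient method \cite[Section~4]{MM24}. Paying for the squared gradient in that estimate with the previous decrease in function value is the pattern of adaptive gradient descent \cite{MM20}, \cite[Section~2.1]{MM24}, which has a primal-dual version with explicit gradient steps \cite{VMC}. What we add is the use of these ideas for \eqref{method} and the shorter passage to the limit.

Section~\ref{s:prelim} collects the tools. Section~\ref{s:main} proves the main theorem (Theorem~\ref{t:main}) and then verifies its assumptions for backtracking. Section~\ref{s:distributed} treats problem \eqref{agents}, and Section~\ref{s:conclusion} concludes.

\section{Preliminaries}\label{s:prelim}

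Let $\phi$ be a proper lsc convex function, with domain $\dom\phi$ and subdifferential $\partial\phi$, and let $t>0$. The \emph{proximal step} on $\phi$ from $x$ with stepsize $t$ is the minimiser $\prox_{t\phi}(x)$ of $\phi+\frac1{2t}\|\cdot-x\|^2$. The operator $\prox_{t\phi}$ is nonexpansive and satisfies
\begin{equation}\label{prox-char}
  x^+=\prox_{t\phi}(x)\iff (x-x^+)/t\in\partial\phi(x^+);
\end{equation}
see \cite[Propositions~12.26 and~12.28]{BC}. In particular, $\prox_{t\phi}(x-tc)$ is the proximal step on $\phi+\langle c,\cdot\rangle$ from $x$. The next lemma estimates $\phi$ at the end of a proximal step and at its beginning.

\begin{lemma}[Proximal step estimates]\label{l:prox}
Let $x^+=\prox_{t\phi}(x)$ and $z\in\dom\phi$. Then the following hold:
\begin{enumerate}
\item $2t\big(\phi(x^+)-\phi(z)\big)\leq\|x-z\|^2-\|x^+-z\|^2-\|x^+-x\|^2$.
\item $2t\big(\phi(x)-\phi(z)\big)\leq\|x-z\|^2-\|x^+-z\|^2+t^2\|s\|^2$ for every $s\in\partial\phi(x)$.
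\end{enumerate}
\end{lemma}

\begin{proof}
The right-hand side of (i) equals $2\langle x-x^+,x^+-z\rangle$, so (i) follows from \eqref{prox-char}. For (ii), add to (i) the inequality
$2t(\phi(x)-\phi(x^+))\leq2\langle ts,x-x^+\rangle\leq t^2\|s\|^2+\|x^+-x\|^2$.
\end{proof}

We denote the linearisation error of $H$ by
\[
  B(w,v):=H(w)-H(v)-\langle\nabla H(v),w-v\rangle .
\]
If $\nabla H$ is locally Lipschitz continuous, then by compactness it has a Lipschitz constant $L>0$ on any given open ball, and the \emph{descent lemma} \cite[Lemma~2.64]{BC} gives $B(w,v)\leq\frac L2\|w-v\|^2$ for $v,w$ in that ball. This fact is not needed before Section~\ref{ss:backtracking}.

\section{Convergence of proximal splitting with linesearch}\label{s:main}

A pair $(\hat u,\hat v)\in\dom G\times\dom F$ is a \emph{saddle point} of \eqref{minmax} if the functions
\[
  P(u):=\Psi(u,\hat v)-\Psi(\hat u,\hat v)\quad\text{and}\quad D(v):=\Psi(\hat u,\hat v)-\Psi(\hat u,v)
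\]
are nonnegative. The \emph{primal-dual gap} relative to this saddle point is $P(u)+D(v)$.

\subsection{The method with an abstract linesearch}

Write
\[
  d^k:=(u^{k-1}-u^k)/\tau_{k-1}\quad\text{and}\quad\Delta^k:=v^{k+1}-v^k,
\]
so that $\overline u^k=u^k-\tau_kd^k$. How the stepsizes are found is irrelevant in this subsection, provided they have the following properties.

\begin{assumption}[Abstract linesearch]\label{a:LS}
There exists $\delta\in(0,1)$ such that, for all $k\geq1$,
\begin{enumerate}
\item $\theta_k^2\leq1+\theta_{k-1}$,
\item $\tau_kB(v^{k+1},v^k)+\frac{\tau_k^2}{2}\|K^*\Delta^k\|^2\leq\frac{\delta}{2\beta}\|\Delta^k\|^2$.
\end{enumerate}
\end{assumption}

This includes the setting of \cite[Algorithm~1 and Assumption~3.1]{ADT}. There one fixes $\gamma,\delta_K,\delta_L\in(0,1)$ with $\delta_K+\delta_L<1$, chooses $\alpha_k\in[1,\sqrt{1+\gamma\theta_{k-1}}]$, and requires
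\begin{gather}
  \tau_k\leq\tau_{k(0)}:=\min\{\tau_{\max},\alpha_k\tau_{k-1}\},\quad\text{where }\tau_{\max}:=\frac{\sqrt{\delta_K}}{\sqrt\beta\,\|K\|},\label{init}\\
  \tau_kB(v^{k+1},v^k)\leq\frac{\delta_L}{2\beta}\|v^{k+1}-v^k\|^2.\label{test}
\end{gather}
(Formula \eqref{init} presupposes $K\neq0$.) These conditions give Assumption~\ref{a:LS} with $\delta=\delta_K+\delta_L$, and they still do so when $\gamma=1$.

We record one fact about each update. By \eqref{prox-char}, the $u$-update says that $d^k-K^*v^k\in\partial G(u^k)$. In other words, for every $v\in\dom F$,
\begin{equation}\label{U}
  d^k+K^*(v-v^k)\ \text{ is a subgradient of }\Psi(\cdot,v)\text{ at }u^k.
\end{equation}
The $v$-update is the proximal step on $F+\langle\nabla H(v^k)-Ku^k+\tau_kKd^k,\cdot\rangle$ from $v^k$ with stepsize $\beta\tau_k$. By convexity, $H(v^{k+1})-H(v)\leq\langle\nabla H(v^k),v^{k+1}-v\rangle+B(v^{k+1},v^k)$. Hence Lemma~\ref{l:prox}(i) gives, for every $v\in\dom F$,
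\begin{equation}\label{V}
  \tau_k\big(\Psi(u^k,v)-\Psi(u^k,v^{k+1})\big)\leq\frac{\|v^k-v\|^2-\|v^{k+1}-v\|^2}{2\beta}-\tau_k^2\langle Kd^k,v^{k+1}-v\rangle-r_k,
\end{equation}
where, under Assumption~\ref{a:LS}(ii),
\begin{equation}\label{r}
  r_k:=\frac1{2\beta}\|\Delta^k\|^2-\tau_kB(v^{k+1},v^k)\geq\frac{\tau_k^2}2\|K^*\Delta^k\|^2+\frac{1-\delta}{2\beta}\|\Delta^k\|^2\geq0.
\end{equation}

\begin{lemma}[Sufficient decrease]\label{l:decrease}
Suppose that Assumption~\ref{a:LS} holds. Given a saddle point $(\hat u,\hat v)$, define, for $k\geq2$,
\[
  E_k:=\frac12\|u^k-\hat u\|^2+\frac1{2\beta}\|v^k-\hat v\|^2\quad\text{and}\quad\varphi_k:=E_k+\tau_k\theta_kP(u^{k-1})<+\infty.
\]
Then $\varphi_{k+1}\leq\varphi_k-R_k$, where $R_k:=\frac{\tau_k^2}2\|d^k\|^2+\frac{1-\delta}{2\beta}\|\Delta^k\|^2$.
\end{lemma}

\begin{proof}
The point $u^{k+1}$ is the proximal step on $\Psi(\cdot,v^{k+1})$ from $u^k$ with stepsize $\tau_k$. By Lemma~\ref{l:prox}(ii) and \eqref{U},
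\[
  \tau_k\big(\Psi(u^k,v^{k+1})-\Psi(\hat u,v^{k+1})\big)\leq\frac{\|u^k-\hat u\|^2-\|u^{k+1}-\hat u\|^2}2+\frac{\tau_k^2}2\|d^k+K^*\Delta^k\|^2.
\]
Add \eqref{V} with $v=\hat v$. The left-hand sides sum to $\tau_k(P(u^k)+D(v^{k+1}))\geq\tau_kP(u^k)$. Expanding the square and using \eqref{r}, we obtain
\[
  \tau_kP(u^k)\leq E_k-E_{k+1}-R_k+\tau_k^2\big\langle d^k+K^*(\hat v-v^k),\,d^k\big\rangle .
\]
By \eqref{U}, the first vector in the inner product is a subgradient of $P$ at $u^k$. Since $\tau_k^2d^k=\tau_k\theta_k(u^{k-1}-u^k)$, the last term is at most $\tau_k\theta_k(P(u^{k-1})-P(u^k))$. Thus
\[
  E_{k+1}+\tau_k(1+\theta_k)P(u^k)\leq\varphi_k-R_k .
\]
The claim follows because $\tau_{k+1}\theta_{k+1}=\tau_k\theta_{k+1}^2\leq\tau_k(1+\theta_k)$.
\end{proof}

To pass to the limit, we need bounds on the stepsizes.

\begin{assumption}\label{a:bounds}
The stepsizes satisfy $0<\inf_k\tau_k\leq\sup_k\tau_k<+\infty$.
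\end{assumption}

In \cite{ADT}, the lower bound is assumed (Assumption~3.3 there) and the upper bound is part of \eqref{init}. The next result therefore contains \cite[Theorem~3.4]{ADT}.

\begin{theorem}\label{t:main}
Let $G$ and $F$ be proper lsc convex, let $H$ be convex and differentiable, and suppose that \eqref{minmax} has a saddle point. Under Assumptions~\ref{a:LS} and~\ref{a:bounds}, the iterates $(u^k,v^k)$ of \eqref{method} converge to a saddle point, and the gap $P(u^k)+D(v^k)$ relative to that point tends to $0$.
\end{theorem}

\begin{proof}
By Lemma~\ref{l:decrease}, applied to any saddle point, $(u^k,v^k)$ is bounded and $\sum_kR_k<+\infty$. Hence $d^k\to0$ and $\Delta^k\to0$. Fix $(u,v)\in\dom G\times\dom F$. Divide \eqref{V} by $\tau_k$, discard $r_k\geq0$, and add the subgradient inequality for $\Psi(\cdot,v^{k+1})$ given by \eqref{U}. This yields
\[
  \Psi(u^k,v)-\Psi(u,v^{k+1})\leq\langle d^k+K^*\Delta^k,u^k-u\rangle+\frac{\|v^k-v\|^2-\|v^{k+1}-v\|^2}{2\beta\tau_k}-\tau_k\langle Kd^k,v^{k+1}-v\rangle .
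\]
All three terms on the right tend to $0$, so
\begin{equation}\label{limit}
  \limsup_{k\to+\infty}\big(\Psi(u^k,v)-\Psi(u,v^{k+1})\big)\leq0\quad\text{for all }(u,v)\in\dom G\times\dom F.
\end{equation}

Now let $(\hat u,\hat v)$ be a cluster point of $(u^k,v^k)$, and hence of $(u^k,v^{k+1})$. The difference in \eqref{limit} is $G(u^k)+F(v^{k+1})$ plus a continuous function of $(u^k,v^{k+1})$. By lower semicontinuity, $(\hat u,\hat v)\in\dom G\times\dom F$ and $\Psi(\hat u,v)\leq\Psi(u,\hat v)$ for all $(u,v)\in\dom G\times\dom F$. Taking $v=\hat v$ and $u=\hat u$ in turn shows that $(\hat u,\hat v)$ is a saddle point.

Define $P$, $D$, $E_k$ and $\varphi_k$ relative to this point. With $(u,v)=(\hat u,\hat v)$, inequality \eqref{limit} shows that $P(u^k)\to0$ and $D(v^k)\to0$, which is the assertion about the gap. Since $(\tau_k\theta_k)$ is bounded, it follows that $\varphi_k-E_k\to0$. The nonincreasing sequence $(\varphi_k)$ thus has a subsequence tending to $0$, and so $E_k\leq\varphi_k\to0$.
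\end{proof}

\begin{remark}
The proof gives slightly more than the earlier statements.
\begin{enumerate}
\item The choice $\gamma=1$ is admissible in \cite[Algorithm~1]{ADT}. The role of $\gamma<1$ there is to make $\sum_k\tau_k\theta_kP(u^k)$ finite. Only $P(u^k)\to0$ is needed, and \eqref{limit} supplies it.
\item The linesearch of \cite[Algorithm~1]{malitsky-pock} enforces Assumption~\ref{a:LS} with $H=0$ and keeps the stepsizes away from zero. Hence, for bounded stepsizes, the continuity hypothesis in \cite[Theorem~1]{malitsky-pock} can be dropped.
\end{enumerate}
\end{remark}

\subsection{Backtracking for locally Lipschitz gradients}\label{ss:backtracking}

We turn to the concrete linesearch of \cite[Section~3.2]{ADT}. Fix $\rho\in(0,1)$ and parameters as in \eqref{init}--\eqref{test}, allowing $\gamma=1$. For $t>0$, define the trial point
\[
  v^{k+1}(t):=\prox_{\beta tF}\big(v^k+\beta t[K(u^k-td^k)-\nabla H(v^k)]\big).
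\]
We say that $t$ is \emph{accepted} if \eqref{test} holds with $(t,v^{k+1}(t))$ in place of $(\tau_k,v^{k+1})$. \emph{Backtracking} takes $\tau_k$ to be the first accepted value among $\tau_{k(0)},\rho\tau_{k(0)},\rho^2\tau_{k(0)},\dots$.

The analysis in \cite{ADT} relies on joint continuity of $(t,x)\mapsto\prox_{tF}(x)$ up to $t=0$ and on an argument by contradiction. Nonexpansiveness is enough, and it gives termination and the lower bound from the same estimate.

\begin{lemma}\label{l:backtracking}
Suppose that $\nabla H$ is locally Lipschitz continuous and that \eqref{minmax} has a saddle point. Then backtracking terminates in every iteration, and Assumptions~\ref{a:LS} and~\ref{a:bounds} hold.
\end{lemma}

\begin{proof}
By induction, $\theta_k\leq\alpha_k\leq2$ for as long as the method is defined. Fix $z$ and $s$ with $s\in\partial F(z)$, so that $z=\prox_{\beta tF}(z+\beta ts)$ for all $t>0$. Suppose that $u^{k-1}$, $u^k$ and $v^k$ have norm at most $M$, and let $0<t\leq\tau_{k(0)}$. Then $\|td^k\|\leq2\|u^{k-1}-u^k\|\leq4M$, and nonexpansiveness gives
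\[
  \|v^{k+1}(t)-z\|\leq\|v^k-z\|+\beta\tau_{\max}\|K(u^k-td^k)-\nabla H(v^k)-s\|.
\]
Thus $v^k$ and $v^{k+1}(t)$ lie in an open ball about the origin whose radius depends on $M$ but not on $k$ or $t$. Let $L_M>0$ be a Lipschitz constant of $\nabla H$ on this ball. By the descent lemma, $t$ is accepted whenever $t\leq t_M:=\delta_L/(\beta L_M)$.

In particular, every linesearch terminates, with \eqref{init} and \eqref{test} satisfied. So Assumption~\ref{a:LS} holds, and Lemma~\ref{l:decrease} shows that one value of $M$ serves for all $k$. Since only values above $t_M$ can be rejected,
\[
  \tau_k\geq\min\{\tau_{k(0)},\rho t_M\}\geq\min\{\tau_{k-1},\tau_{\max},\rho t_M\}.
\]
By induction, $\min\{\tau_0,\tau_{\max},\rho t_M\}\leq\tau_k\leq\tau_{\max}$ for all $k\geq1$.
\end{proof}

Combining this lemma with Theorem~\ref{t:main} gives the following.

\begin{corollary}[Convergence with backtracking]\label{c:backtracking}
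If $\nabla H$ is locally Lipschitz continuous and \eqref{minmax} has a saddle point, then the iterates of \eqref{method} with backtracking converge to a saddle point, and the gap relative to that point tends to $0$.
\end{corollary}

\section{Application to a distributed proximal-gradient algorithm}\label{s:distributed}

\subsection{The algorithm and its linesearch}

We follow the construction in \cite[Section~4]{ADT}. In problem \eqref{agents}, let $n\geq2$, let each $f_i$ be proper lsc convex, and let each $h_i:\R^m\to\R$ be convex with a locally Lipschitz gradient. For $\bx\in\R^{n\times m}$ with rows $x_1,\dots,x_n$, put $f(\bx)=\sum_if_i(x_i)$ and $h(\bx)=\sum_ih_i(x_i)$. Let $W$ be a \emph{mixing matrix} of the network. We only use that $W$ is symmetric, $W\preceq I$, and $\ker(I-W)$ is spanned by the all-ones vector $e$. Set $U=((I-W)/2)^{1/2}$. Then $U\bx=0$ exactly when the rows of $\bx$ coincide, and the matrices $U\by$ are exactly those whose rows sum to zero.

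Apply \eqref{method} with $K=-U$, $G=0$, $F=f$ and $H=h$. Call the iterates $(\by^k,\bx^k)$ and take $\by^0=0$. In terms of $\bu^k=U\by^k$, the method reads
\begin{equation}\label{distributed}
\left\{\begin{aligned}
  \bu^k&=\bu^{k-1}+\tfrac12\tau_{k-1}(I-W)\bx^k,\\
  \overline\bu^k&=\bu^k+\theta_k(\bu^k-\bu^{k-1}),\\
  \bx^{k+1}&=\prox_{\beta\tau_kf}\big(\bx^k-\beta\tau_k[\overline\bu^k+\nabla h(\bx^k)]\big).
\end{aligned}\right.
\end{equation}
For a trial value $t$, agent $i$ computes its row $x_i(t)$ of the trial point and the number
\[
  a_i(t):=t\big[h_i(x_i(t))-h_i(x_i^k)-\langle\nabla h_i(x_i^k),x_i(t)-x_i^k\rangle\big]-\frac{\delta_L}{2\beta}\|x_i(t)-x_i^k\|^2.
\]
We consider backtracking with either of two acceptance tests. The \emph{sum test}, $\sum_ia_i(t)\leq0$, is the first distributed linesearch of \cite{ADT}. The \emph{agent-wise test} requires $a_i(t)\leq0$ for all $i$. To run it, the agents backtrack separately from a common value, take the minimum of their results, and repeat from that minimum until it no longer changes.

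\subsection{Convergence}

\begin{corollary}[Convergence to a consensus solution]\label{c:distributed}
Suppose that
\begin{equation}\label{KKT}
  0\in\sum_{i=1}^n\big(\partial f_i(x^*)+\nabla h_i(x^*)\big)\quad\text{for some }x^*\in\R^m.
\end{equation}
Then, with either test, the iterates $\bx^k$ of \eqref{distributed} converge to a matrix whose rows all equal the same solution of \eqref{agents}.
\end{corollary}

\begin{proof}
A pair $(\hat\by,\hat\bx)$ is a saddle point exactly when $U\hat\bx=0$ and $\hat\bx$ minimises $f+h+\langle U\hat\by,\cdot\rangle$. The linear term vanishes on matrices with equal rows, so the common row of such an $\hat\bx$ solves \eqref{agents}. By \eqref{KKT}, there are $s_i\in\partial f_i(x^*)+\nabla h_i(x^*)$ with zero sum. They are the rows of $-U\hat\by$ for some $\hat\by$, so a saddle point exists.

The sum test is \eqref{test}, and Corollary~\ref{c:backtracking} applies. The agent-wise test implies \eqref{test}. It also accepts every trial value $t\leq t_M$ in the proof of Lemma~\ref{l:backtracking}, because each $\nabla h_i$ is $L_M$-Lipschitz on the ball of the same radius in $\R^m$. That proof uses nothing else about the test, so Theorem~\ref{t:main} applies again.
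\end{proof}

\begin{remark}
Corollary~\ref{c:distributed} differs from \cite[Corollary~4.5]{ADT} in two respects. Neither affects the main theorem.
\begin{enumerate}
\item The statement in \cite{ADT} asks only that \eqref{agents} have a solution, although its proof uses a saddle point. A solution satisfies \eqref{KKT} if the relative interiors of the sets $\dom f_i$ have a common point \cite[Theorem~23.8]{rockafellar}, but solvability alone is not enough for convergence. Take $n=m=2$, $h=0$ and a constant stepsize $\tau\leq\tau_{\max}$. Let $f_1(a,b)=-2\sqrt{ab}$ with domain $\R_+^2$, and let $f_2$ be the indicator function of $\{0\}\times\R$. Every point of $\{0\}\times\R_+$ is a solution. The subgradient of $f_1$ produced in iteration $k$ has the form $(-p_k,-q_k)$ with $p_k,q_k>0$ and $p_kq_k\geq1$. If $(\bx^k)$ were bounded, then $\overline\bu^k=O(k)$, so $p_k=O(k)$ and $\sum_kq_k=+\infty$. But the rows of $\overline\bu^k$ sum to zero, so the second coordinate of $x_1^k+x_2^k$ grows by $\beta\tau q_k$ in iteration $k$. Hence $(\bx^k)$ is unbounded.

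\item The second distributed linesearch of \cite{ADT} takes the minimum once and does not test it again. This can violate \eqref{test}. Take $n=2$, $m=1$, $W=\frac12ee^\top$, $f=0$, $h_1(x)=x^2+2x$, $h_2(x)=x^2/4$ and $\bx^1=(0,4)^\top$, with $\beta=\tau_0=\alpha_1=1$, $\delta_K=\rho=\frac12$ and $\delta_L=\frac14$. Then $\tau_{1(0)}=1$ and
\[
  a_1(t)=\big(t-\tfrac18\big)t^2(1-t)^2,\qquad a_2(t)=\big(\tfrac t4-\tfrac18\big)t^2(3+t)^2.
\]
The agents stop at $t=1$ and $t=\frac12$ respectively, yet $a_1(\frac12)+a_2(\frac12)=\frac3{128}>0$. This variant therefore falls outside the hypotheses of both \cite[Theorem~3.4]{ADT} and, in general, the argument above. We make no claim about its convergence.
\end{enumerate}
\end{remark}

\section{Concluding remarks}\label{s:conclusion}

In this work, we derived the convergence of \eqref{method} from one fact about each update, namely the subgradient \eqref{U} and the proximal-gradient inequality \eqref{V}. Together with the subgradient estimate for a proximal step, they give sufficient decrease. Used a second time, they identify the limit and show that the gap vanishes. Local Lipschitz continuity serves only to make backtracking terminate with stepsizes bounded away from zero. We leave open whether the distributed method converges when the minimum of the local stepsizes is used without a further test.

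\end{document}
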